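# Communication Lower Bounds For One-Shot Location Estimation Under Any Noise With Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ machines observes one noisy copy of a vector $\theta\in\mathbb R^d$ and sends one message of fixed length to a coordinator. For Gaussian noise, matching the centralized error is known to cost order $md$ bits. We show that no other noise with finite Fisher information is much cheaper. For every such noise density, once the range of $\theta$ exceeds a threshold depending only on the density, a protocol using $B$ bits has worst-case mean squared error $\Omega\big(d^2/(B\log^4 2d)\big)$ in the Fisher norm. The implied constant is absolute, so the centralized rate costs $\Omega(md/\log^4 2d)$ bits. We assume neither independent coordinates nor a tail bound on the score. Earlier bounds at this level of generality give about $\log d$ bits per machine. We also exhibit a log-concave density for which, as $m\to\infty$, about $\log d$ bits per machine suffice if the coordinator may broadcast once.

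## 1 Problem Setup

When data are spread over many machines, the cost of an estimate is often measured in transmitted bits. Jin [12] gave a one-shot protocol that estimates the location of a broad class of distributions on the line with $O(m)$ bits and mean squared error $O(1/m)$. That work claims optimality only for the Gaussian. It is also confined to one dimension, because a general multivariate location problem does not split into coordinates. We study both issues together, by asking whether dependence between the coordinates of the noise can make one-shot estimation much cheaper than it is for the Gaussian.

Let $f$ be a known probability density on $\mathbb R^d$. Machine $i\in\{1,\dots,m\}$ receives $X_i=\theta+Z_i$, where the $Z_i$ are i.i.d. with density $f$ and $\|\theta\|_\infty\le U$. As in the general protocol of [12], there is one sample per machine.

Our only assumption on $f$ is that it has finite Fisher information, meaning that $\sqrt f$ has a square-integrable weak gradient. Its score and Fisher information matrix are

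$$s=\nabla f/f,\qquad J=\mathbb E[s(Z)s(Z)^\top].$$

The matrix $J$ is automatically positive definite. We measure error in the Fisher norm $\|x\|_J^2=x^\top Jx$. In this norm, the Cramér–Rao bound for $m$ uncompressed samples is $d/m$ for every $f$. We call $d/m$ the *centralized rate*.

In a *one-shot protocol*, machine $i$ sends a string $Y_i$ of a fixed length $b_i\ge1$, computed from $X_i$ and from private and public randomness. The coordinator then outputs $\hat\theta$. The communication cost is $B=\sum_i b_i$.

Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural unless marked, and $C,c$ denote positive absolute constants.

## 2 Existing Literature

For Gaussian noise, lower bounds of order $md$, up to logarithmic factors in some models, were proved by Duchi et al. [8] and Garg et al. [10]. Braverman et al. [6] gave a matching one-shot protocol, which is the one generalized in [12]. These lower bounds use the independence of the coordinates.

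Barnes, Han and Özgür [3] treat general smooth models by bounding the Fisher information of a message and applying the van Trees inequality. We use the same framework. When $J=I$, they bound the trace of the Fisher information of a $b$-bit message by $2^b$ in general, by $O(b^2)$ for a sub-exponential score, and by $O(b)$ for a sub-Gaussian score. The last two bounds carry the corresponding squared Orlicz norm as a factor. Barnes and Özgür [4] and Acharya et al. [1] extend this approach to other information constraints. Without a tail assumption, one obtains only that the centralized rate needs $\log_2 d-O(1)$ bits per machine. These arguments also apply to interactive protocols, and Section 6 shows that no such argument can give more.

In one dimension, Kipnis and Duchi [14] studied how interaction affects the efficiency of one-bit location estimation. Miao [16] and Lau and Scarlett [15] recently showed that interaction does not improve the minimax rate of one-bit mean estimation under moment assumptions. For sparse high-dimensional parameters, interaction is known to help [2].

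Our proof borrows several ideas. The bound (4) below is a multivariate form of a one-dimensional convolution inequality; see Bobkov [5]. Controlling the derivative of a conditional expectation by its correlation with a score is an idea used by Johnson and Barron [13]. Removing correlations by revealing a little side information is the pinning method of Montanari [17] and Raghavendra and Tan [18]; see also Eldan [9]. Here the side information concerns the noise, and its price is the log-determinant of a Fisher information matrix. The resulting eigenvalue bound resembles Chang's lemma on large Fourier coefficients [7].

## 3 Lower Bound For Normal Distribution

We first review the Gaussian case in the form that we will generalize. It is convenient to work on a torus $\mathbb T=\mathbb R^d/a\mathbb Z^d$, where $a>0$ is arbitrary. For a random variable $W$ on $\mathbb T$, let $J(W)$ be its Fisher information matrix and $D(W)$ its relative entropy with respect to the uniform distribution. Write $W_t=W+\sqrt t\,\gamma$, where $\gamma$ is an independent standard Gaussian.

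We use three standard facts.

- If $W$ and $Z$ are independent and $Z$ has score $s$, then $W+Z$ has score $\mathbb E[s(Z)\mid W+Z]$. In particular $J(W+Z)\preceq J(Z)$.
- The functional $\operatorname{tr}J$ is lower semicontinuous under weak convergence.
- De Bruijn's identity holds: $\frac{d}{dt}D(W_t)=-\frac12\operatorname{tr}J(W_t)$.

Since $\operatorname{tr}J(W_t)$ is nonincreasing in $t$, de Bruijn's identity gives

$$\operatorname{tr}J(W_1)\le\int_0^1\operatorname{tr}J(W_t)\,dt\le2D(W),\qquad t\operatorname{tr}J(W_t)\le4\big(D(W_{t/2})-D(W_t)\big).\tag{1}$$

Suppose that $\theta$ is uniform on $\mathbb T$. Then $X=\theta+Z$ is uniform and independent of $Z$, and this independence survives conditioning on a message computed from $X$. Given the message, $-\theta=W+Z$ with $W=-X$. For a $b$-bit message, $D(W)$ is at most $b\log2$ on average. If $Z$ is standard Gaussian, (1) shows that the Fisher information of the message has trace $O(b)$ on average.

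This argument needs $W+Z$ to lie on the heat flow started at $W$, which is special to Gaussian noise.

## 4 General Lower Bound

The first inequality in (1) extends, up to logarithmic factors and an additive term, to every noise whose Fisher information is at most that of the standard Gaussian.

**Theorem 4.1.** *Let $W$ and $Z$ be independent random variables on $\mathbb T$ with $J(Z)\preceq I$. Then*

$$\operatorname{tr}J(W+Z)\le C\,\big(1+D(W)\big)\log^4(2d).$$

This inequality yields our main result.

**Theorem 4.2.** *For every density $f$ on $\mathbb R^d$ with finite Fisher information, there is a finite $U_0(f)$ with the following property. For all $U\ge U_0(f)$, all $m$, and every one-shot protocol with communication cost $B$,*

$$\sup_{\|\theta\|_\infty\le U}\mathbb E\|\hat\theta-\theta\|_J^2\ \ge\ \frac{c\,d^2}{B\log^4(2d)}.$$

The threshold $U_0(f)$ does not depend on $m$ or on the protocol. The polynomially growing ranges considered in [6, 12] therefore exceed it once $m$ is large.

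The main device in the proof is to reveal a random label that carries some information about the noise.

**Definition 4.1.** Let $Z$ have a smooth positive density $f$ on $\mathbb T$. A *labeling* is a finite family of positive $C^1$ functions $\pi_a$ on $\mathbb T$ with $\sum_a\pi_a=1$. The label $A$ is drawn with $\Pr[A=a\mid Z]=\pi_a(Z)$. Define

$$\tilde s(z,a)=\nabla\log(f\pi_a)(z),\qquad Q=I+\mathbb E[\tilde s\tilde s^\top].$$

For a function $\psi(z,a)$ that is $C^1$ in $z$, its *energy* is

$$\mathcal E(\psi)=\mathbb E\langle\nabla\psi,Q^{-1}\nabla\psi\rangle.$$

The trivial labeling has one label, and its matrix is $Q_0=I+J(Z)$. Every labeling satisfies $\mathbb E[\tilde s\mid Z]=s(Z)$, and hence $Q\succeq Q_0$. For functions of $(z,a)$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $(Z,A)$.

## 5 Lower Bound Analysis

Section 5.1 reduces Theorem 4.1 to a sum over scales. Section 5.2 bounds the scales at which $W$ loses very little relative entropy under the heat flow. Sections 5.3 and 5.4 bound the other scales using labelings. Section 5.5 completes the proofs.

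In proving Theorem 4.1, we may assume that $D(W)<\infty$ and that $W$ and $Z$ have smooth positive densities. Indeed, adding small independent Gaussians to them increases neither $D(W)$ nor $J(Z)$, and lower semicontinuity lets us pass to the limit.

### 5.1 Reduction To Large Scores

Let $p_t$ be the density of $V_t=W_t+Z$, and put $\rho_t=\nabla\log p_t$ and $H_t=\nabla^2\log p_t$. Inside expectations, these functions are evaluated at $V_t$.

A *scale* is a number $\tau\in\{1/2,1/4,\dots\}$. With $\delta=2^{-7}$, define

$$L_\tau=\frac{\delta}{\sqrt\tau},\qquad M_\tau=\mathbb E\big[\rho_\tau\rho_\tau^\top\mathbf 1\{|\rho_\tau|>L_\tau\}\big],\qquad j_\tau=\operatorname{tr}M_\tau.$$

Note that $M_\tau\preceq J(V_\tau)\preceq I$.

**Lemma 5.1.** $\operatorname{tr}J(W+Z)\le76D(W)+52\sum_\tau j_\tau$.

*Proof.* We omit the subscript $t$ where it is clear, and write $|H|$ for the Frobenius norm. The heat equation gives $\partial_t\rho=\frac12\Delta\rho+H\rho$. For smooth $\Psi$, integration by parts then gives

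$$\frac{d}{dt}\mathbb E\Psi(\rho_t)=-\frac12\mathbb E\operatorname{tr}\big(H\,\nabla^2\Psi(\rho)\,H\big).\tag{2}$$

Taking $\Psi(x)=|x|^2$ and using (1),

$$\operatorname{tr}J(V_0)=\operatorname{tr}J(V_1)+\int_0^1\mathbb E|H_t|^2dt\le2D(W)+\int_0^1\mathbb E|H_t|^2dt.$$

Fix a scale $\tau$, let $t\in[\tau,2\tau]$, and write $L=L_\tau$. Choose a smooth $\omega:\mathbb R^d\to[0,1]$ that equals $1$ on $\{|x|\le2L\}$, equals $0$ on $\{|x|\ge4L\}$, and has $|\nabla\omega|\le1/L$. Multiply the identity

$$\operatorname{div}(\rho\operatorname{tr}H-H\rho)=(\operatorname{tr}H)^2-|H|^2$$

by $p\,\omega(\rho)$ and integrate by parts. With $\omega$ and $\nabla\omega$ evaluated at $\rho$, we obtain

$$\mathbb E\,\omega|H|^2=\mathbb E\,\omega(\operatorname{tr}H)^2+\mathbb E\langle\omega\rho+H\nabla\omega,\ \rho\operatorname{tr}H-H\rho\rangle.$$

Set $y=|\Delta p/p|+|\rho|^2$. Both $|\operatorname{tr}H|$ and $|\rho|^2$ are at most $y$. The terms on the right that contain $\omega$ are at most

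$$\omega(2y^2+y|H|)\le\omega\big(\tfrac52y^2+\tfrac12|H|^2\big).$$

The term containing $\nabla\omega$ is supported on $2L\le|\rho|\le4L$, where it is at most $4|H|(y+|H|)\le2y^2+6|H|^2$. Rearranging and adding $\mathbb E(1-\omega)|H|^2$ gives

$$\mathbb E|H|^2\le18\,\mathbb E\Big(\frac{\Delta p}{p}\Big)^2+18\,\mathbb E\big[|\rho|^4\mathbf 1\{|\rho|\le4L\}\big]+13\,\mathbb E\big[|H|^2\mathbf 1\{|\rho|\ge2L\}\big].\tag{3}$$

We integrate the three terms separately.

For the first term, let $u_t$ be the score of $W_t$. Placing one derivative on each factor of the convolution $p_t$ shows that

$$\Delta p_t/p_t=\mathbb E\big[\langle s(Z),u_t(W_t)\rangle\mid V_t\big].$$

By Jensen's inequality and independence,

$$\mathbb E(\Delta p_t/p_t)^2\le\operatorname{tr}\big(J(Z)J(W_t)\big)\le\operatorname{tr}J(W_t).\tag{4}$$

By (1), the first term of (3) contributes at most $36D(W)$ over $[0,1]$.

For the second term, let $r_t=\sqrt{32}\,\delta/\sqrt t$, so that $r_t\ge4L$. Let $\Gamma_t(x)$ equal $|x|^4$ for $|x|\le r_t$ and $4r_t^3|x|-3r_t^4$ otherwise. This function is convex and dominates $|x|^4\mathbf 1\{|x|\le4L\}$. Since $\rho_t(V_t)=\mathbb E[\rho_0(V_0)\mid V_t]$, we have $\mathbb E\Gamma_t(\rho_t)\le\mathbb E\Gamma_t(\rho_0)$. Splitting at the time when $r_t=|x|$ gives

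$$\int_0^\infty\Gamma_t(x)\,dt\le(32+256)\delta^2|x|^2.$$

The second term therefore contributes at most $18\cdot288\,\delta^2\operatorname{tr}J(V_0)\le\frac12\operatorname{tr}J(V_0)$.

For the third term, take the convex function $\Psi(x)=(|x|-L)_+^2$. Its Hessian is at least $I$ on $\{|x|\ge2L\}$. Applying (2) to mollifications of $\Psi$ and using Fatou's lemma,

$$\int_\tau^{2\tau}\mathbb E\big[|H_t|^2\mathbf 1\{|\rho_t|\ge2L\}\big]dt\le2\,\mathbb E\Psi(\rho_\tau)\le2j_\tau.$$

Altogether, $\operatorname{tr}J(V_0)\le38D(W)+\frac12\operatorname{tr}J(V_0)+26\sum_\tau j_\tau$. $\square$

### 5.2 Quiet Scales

We will bound $M_\tau$ one direction at a time. Given a scale $\tau$ and a unit vector $e$, define

$$F(v)=\langle\rho_\tau(v),e\rangle\mathbf 1\{|\rho_\tau(v)|>L_\tau\},\qquad\varphi(z)=\mathbb EF(W_\tau+z),\qquad\sigma^2=e^\top M_\tau e.$$

Then $\sigma^2=\mathbb EF(V_\tau)^2\le1$. Write $\tilde s_e=\langle\tilde s,e\rangle$. For every labeling,

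$$\sigma^2=\langle\varphi,\tilde s_e\rangle,\qquad\|\varphi\|\le\sigma,\qquad\mathbb E|\varphi(Z)|\le j_\tau/L_\tau.\tag{5}$$

The identity holds because $\rho_\tau(V_\tau)=\mathbb E[s(Z)\mid V_\tau]$ and $s(Z)=\mathbb E[\tilde s\mid Z]$. The inequalities follow from Jensen's inequality and $|F|\le|\rho_\tau|^2\mathbf 1\{|\rho_\tau|>L_\tau\}/L_\tau$.

**Lemma 5.2.** *For every labeling, every $\psi$ that is $C^1$ in $z$, and every $\ell>0$,*

$$|\langle\psi,\tilde s_e\rangle|\le\mathbb E\big[\min(|\psi|,\ell)\,|\tilde s_e|\big]+\frac{\|\psi\|\,\|\partial_e\psi\|}{\ell}.$$

*Proof.* Write $\psi$ as its truncation to $[-\ell,\ell]$ plus a remainder. The truncation gives the first term. By integration by parts, the remainder contributes $-\mathbb E[\partial_e\psi\,\mathbf 1\{|\psi|>\ell\}]$. Apply the Cauchy–Schwarz and Chebyshev inequalities. $\square$

Call a scale *quiet* if $D(W_{\tau/2})-D(W_\tau)\le d^{-6}$. These differences telescope, so at most $d^6D(W)$ scales are not quiet.

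**Lemma 5.3.** $\sum_{\tau\text{ quiet}}j_\tau\le C$.

*Proof.* Use the trivial labeling, and let $\tau$ be quiet. We have

$$\partial_e\varphi(z)=-\mathbb E\big[F(W_\tau+z)\langle u_\tau(W_\tau),e\rangle\big].$$

By (1), this gives $\|\partial_e\varphi\|^2\le\sigma^2\operatorname{tr}J(W_\tau)\le4\sigma^2d^{-6}/\tau$.

Apply Lemma 5.2 to $\varphi$ with $\ell=4d^{-3}/\sqrt\tau$. Its last term is at most $\sigma^2/2$. Split its first term according to whether $4d|s|\le L_\tau$, and use (5):

$$\frac{\sigma^2}{2}\le\frac{j_\tau}{4d}+\ell\,\mathbb E\big[|s|\mathbf 1\{4d|s|>L_\tau\}\big].$$

Summing over an orthonormal basis of directions $e$ and rearranging,

$$j_\tau\le\frac{16}{\delta d^2}\,L_\tau\,\mathbb E\big[|s|\mathbf 1\{4d|s|>L_\tau\}\big].$$

The $L_\tau$ form a geometric sequence with ratio $\sqrt2$, so those below $4d|s|$ sum to at most $14d|s|$. Since $\mathbb E|s|^2\le d$, the sum over quiet scales is at most $224/\delta$. $\square$

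### 5.3 Nearly Optimal Labelings

Fix a scale $\tau$. Let $R$ be the smallest power of two that is at least $(2d)^{48}$, and set

$$N=2\log_2R,\qquad\beta_\tau=D(W_\tau)-D(W_{2R\tau}).$$

For $0\le k\le N$, let $\mu_k=2^k/(R\tau)$ and $n_k=\lceil\mu_k\rceil$. Each $\mu_k$ is an integer power of two, and $\mu_N=R/\tau$.

Given a labeling, take i.i.d. labeled noises $(Z_i,A_i)$ and a Gaussian $G_k\sim\mathcal N(0,I/\mu_k)$, independent of each other and of $W_\tau$. We identify $(Z,A)$ with $(Z_1,A_1)$. Define

$$O_k=\big((A_i,\,W_\tau+Z_i)_{i\le n_k},\ W_\tau+G_k\big),\qquad\alpha_k=\big((A_i,\,Z_i-Z_1)_{i\le n_k},\ G_k-Z_1\big).$$

Observing $O_k$ is equivalent to observing $V_\tau=W_\tau+Z_1$ together with $\alpha_k$. The differences in $\alpha_k$ give information about the noise that does not involve $W_\tau$.

For a function $h(z,a)$, put

$$\hat h=\mathbb E[h(Z,A)\mid\alpha_k],\qquad T_kh=\mathbb E[\hat h\mid Z,A],\qquad v_k(h)=\mathbb E(\hat h-T_kh)^2.$$

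The operator $T_k$ is self-adjoint, satisfies $0\preceq T_k\preceq I$, and is a contraction on $L^1$ and $L^\infty$. We have

$$v_k(h)=\langle h,(T_k-T_k^2)h\rangle.$$

Also, $\langle h,(I-T_k)h\rangle$ is the least mean squared error in estimating $h(Z,A)$ from $\alpha_k$, even if independent randomness is allowed.

**Lemma 5.4.** *For every labeling and every bounded $h$:*

1. *$T_kh$ is $C^1$ in $z$, and $\mathcal E(T_kh)\le\mu_kv_k(h)\le\frac{\mu_k}{2}\big(\|h\|^2-\|T_kh\|^2\big)$.*
2. *$v_{k+1}(T_kh)\le\frac12v_k(h)$ for $k<N$.*
3. *The function $\varphi$ of Section 5.2 satisfies $\|(I-T_N)\varphi\|\le\sigma R^{-1/2}$.*

*Proof.* (1) Given $(Z,A)=(z,a)$, the remaining components of $\alpha_k$ have a positive density that is $C^1$ in $z$. Its logarithmic gradient $S$ is the sum of $\tilde s(Z_i,A_i)$ over $2\le i\le n_k$ and the score of $G_k$ on the torus. Thus $S$ has mean zero and covariance at most $(n_k-1)(Q-I)+\mu_kI\preceq\mu_kQ$. Differentiating under the integral,

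$$\nabla T_kh=\mathbb E[(\hat h-T_kh)S\mid Z,A].$$

For any vector $w$, it follows that

$$\langle w,\nabla T_kh\rangle^2\le\mu_k\,(w^\top Qw)\operatorname{Var}(\hat h\mid Z,A).$$

Take $w=Q^{-1}\nabla T_kh$, cancel a factor, and average. This is the first inequality. The second follows from $x-x^2\le\frac12(1-x^2)$.

(2) From $\alpha_{k+1}$ one can produce two copies of $\alpha_k$ that are conditionally independent given $(Z,A)$. There are enough auxiliary samples, since $n_{k+1}-1\ge2(n_k-1)$. For the Gaussian component, add and subtract an independent copy $G'$ of $G_{k+1}$. The variables $G_{k+1}\pm G'$ are independent copies of $G_k$.

The average of $\hat h$ over the two copies estimates $T_kh(Z,A)$ with mean squared error $\frac12v_k(h)$. Hence

$$v_{k+1}(T_kh)\le\langle T_kh,(I-T_{k+1})T_kh\rangle\le\tfrac12v_k(h).$$

(3) Let $g(y)=\mathbb EF(W+y)$. Then $\varphi(z)=\mathbb Eg(z+\sqrt\tau\gamma)$ and $\mathbb Eg(Z+\sqrt\tau\gamma)^2\le\sigma^2$. The observation $\alpha_N$ determines $Z-G_N$, and $G_N$ has covariance $(\tau/R)I$.

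Draw independent standard Gaussians $\gamma_1,\dots,\gamma_R$ with average $\bar\gamma$. Given $Z$, the points $Z-G_N+\sqrt\tau(\gamma_i-\bar\gamma)$ are independent copies of $Z+\sqrt\tau\gamma$. Averaging $g$ over them estimates $\varphi(Z)$ with mean squared error at most $\sigma^2/R$. Therefore

$$\|(I-T_N)\varphi\|^2\le\langle\varphi,(I-T_N)\varphi\rangle\le\sigma^2/R.\qquad\square$$

We now choose the labeling. Let $D_k(\pi)$ be the relative entropy of the law of $O_k$ with respect to its law when $W_\tau$ is replaced by a uniform variable. The observation $O_k$ is generated from $W_\tau$ and includes $W_\tau+G_k$. Since $\tau+1/\mu_k\le2R\tau$, data processing gives

$$D(W_\tau)-\beta_\tau\le D_k(\pi)\le D(W_\tau).\tag{6}$$

Fix a price $\kappa>0$, and define

$$\Phi(\pi)=\sum_{k=0}^{N-1}D_k(\pi)-\frac\kappa2\log\det Q(\pi).$$

This functional is bounded above. For $\varepsilon>0$, call a labeling *$\varepsilon$-optimal* if its value is within $\varepsilon^3$ of $\sup\Phi$ and is at least the value of the trivial labeling. Such a labeling always exists.

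The next lemma says that, for these labelings, knowing $V_\tau$ in addition to $\alpha_k$ is of little use in predicting a function of small energy. To measure this, define

$$\mathcal I_k(\psi)=\mathbb E\Big(\mathbb E[\psi(Z,A)\mid O_k]-\mathbb E[\psi(Z,A)\mid\alpha_k]\Big)^2.$$

**Lemma 5.5.** *Fix $K<\infty$. For an $\varepsilon$-optimal labeling, every $k<N$, and every $\psi$ that is $C^1$ in $z$ with $|\psi|\le K$,*

$$\mathcal I_k(\psi)\le\frac{2\kappa}{\mu_k}\mathcal E(\psi)+O(\varepsilon)\qquad\text{as }\varepsilon\to0.$$

*The implied constant depends only on $K$ and $n_k$.*

*Proof.* Refine the label by a sign $\xi$ with $\Pr[\xi=\pm1\mid Z,A]=(1\pm\varepsilon\psi)/2$. The score gains the term $\xi\varepsilon\nabla\psi/(1+\xi\varepsilon\psi)$, which has conditional mean zero given $(Z,A)$. So $Q$ increases by

$$\varepsilon^2\,\mathbb E\Big[\frac{\nabla\psi\nabla\psi^\top}{1-\varepsilon^2\psi^2}\Big].$$

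If $\varepsilon^2K^2\le\frac12$, concavity of $\log\det$ shows that the penalty in $\Phi$ increases by at most $\kappa\varepsilon^2\mathcal E(\psi)$.

Refining the label decreases none of the relative entropies in $\Phi$. We compute the increase of $D_k$, writing $n=n_k$. When $W_\tau$ is replaced by a uniform variable, $V_\tau$ is independent of all the noises and labels. In that model, the law of $(\xi_1,\dots,\xi_n)$ given $O_k$ is its law given $\alpha_k$. By the chain rule, $D_k$ increases by the expected relative entropy between the laws of the signs given $O_k$ and given $\alpha_k$.

Put $x_i=\mathbb E[\psi(Z_i,A_i)\mid O_k]$ and $x_i'=\mathbb E[\psi(Z_i,A_i)\mid\alpha_k]$. The two laws have mass functions

$$2^{-n}\Big(1+\varepsilon\sum_i\xi_ix_i+O(\varepsilon^2)\Big)\quad\text{and}\quad2^{-n}\Big(1+\varepsilon\sum_i\xi_ix_i'+O(\varepsilon^2)\Big).$$

Their relative entropy is $\frac{\varepsilon^2}{2}\sum_i(x_i-x_i')^2+O(\varepsilon^3)$, with constants depending only on $K$ and $n$. The $\sigma$-fields generated by $O_k$ and $\alpha_k$ are invariant under permuting the samples, so $\mathbb E(x_i-x_i')^2=\mathcal I_k(\psi)$ for every $i$.

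Since $\Phi$ can increase by at most $\varepsilon^3$,

$$\frac{\varepsilon^2}{2}\,n_k\,\mathcal I_k(\psi)\le\kappa\varepsilon^2\mathcal E(\psi)+O(\varepsilon^3).$$

The lemma follows from $n_k\ge\mu_k$. $\square$

A refinement is paid for once, but it is applied to all $n_k$ samples. This produces the factor $1/\mu_k$ in Lemma 5.5, which will cancel the factor $\mu_k$ in Lemma 5.4.

### 5.4 Eigenvalue Bound At One Scale

**Lemma 5.6.** *For every scale $\tau$ and every $1\le i\le d$, the $i$th largest eigenvalue of $M_\tau$ satisfies*

$$\lambda_i(M_\tau)\le\frac{24N^2\beta_\tau}{i}+Cd^{-7}.$$

*Proof.* Choose $\kappa>3N\beta_\tau/i$ and an $\varepsilon$-optimal labeling. Comparing it with the trivial labeling and using (6),

$$\log\det Q-\log\det Q_0\le\frac{2N\beta_\tau}{\kappa}<i\log2.$$

All eigenvalues of $Q_0^{-1/2}QQ_0^{-1/2}$ are at least $1$, so fewer than $i$ of them exceed $2$. Since $Q_0\preceq2I$, there is a subspace of codimension at most $i-1$ whose unit vectors satisfy $e^\top Qe\le4$.

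Fix such a vector $e$, and note that $\|\tilde s_e\|\le2$. With $F,\varphi,\sigma$ as in Section 5.2, put

$$\bar\varphi=T_N\cdots T_1T_0\varphi,\qquad h=\varphi-\bar\varphi.$$

By (5),

$$\sigma^2\le2\|h\|+|\langle\bar\varphi,\tilde s_e\rangle|.\tag{7}$$

We have $|h|\le K:=2\sup|\rho_\tau|$, a finite bound that depends on neither the labeling nor $e$. Below, $o(1)$ tends to zero with $\varepsilon$, uniformly in both.

**Claim 1:** $\|h\|\le\sigma\big(\sqrt{2N\kappa}+R^{-1/2}\big)+o(1)$.

For bounded $\psi$, write $\hat\psi=\mathbb E[\psi(Z,A)\mid\alpha_k]$. Since $W_\tau$ is independent of $(Z,A,\alpha_k)$,

$$\langle\varphi,(I-T_k)\psi\rangle=\mathbb E\big[\varphi(Z)(\psi(Z,A)-\hat\psi)\big]=\mathbb E\big[F(V_\tau)(\psi(Z,A)-\hat\psi)\big].$$

Both $F(V_\tau)$ and $\hat\psi$ are functions of $O_k$. Conditioning on $O_k$ and applying Cauchy–Schwarz gives

$$|\langle\varphi,(I-T_k)\psi\rangle|\le\sigma\sqrt{\mathcal I_k(\psi)}.\tag{8}$$

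Set $h_{N+1}=h$ and $h_k=T_kh_{k+1}$. All of these functions are bounded by $K$. By self-adjointness,

$$\|h\|^2=\langle\varphi,h-h_0\rangle=\sum_{k=0}^N\langle\varphi,(I-T_k)h_{k+1}\rangle.$$

The term with $k=N$ is at most $\sigma R^{-1/2}\|h\|$, by Lemma 5.4(3). For $k<N$, Lemma 5.4(1) and $\mu_{k+1}=2\mu_k$ give

$$\mathcal E(h_{k+1})\le\mu_k\big(\|h_{k+2}\|^2-\|h_{k+1}\|^2\big).$$

After we insert this into Lemma 5.5, the sum over $k$ telescopes:

$$\sum_{k<N}\mathcal I_k(h_{k+1})\le2\kappa\|h\|^2+o(1).$$

By (8) and Cauchy–Schwarz, the terms with $k<N$ total at most $\sigma\sqrt{2N\kappa}\,\|h\|+o(1)$. This proves Claim 1.

**Claim 2:** $|\langle\bar\varphi,\tilde s_e\rangle|\le Cd^{-7}$.

Apply Lemma 5.4(1) once and Lemma 5.4(2) $N$ times:

$$\mathcal E(\bar\varphi)\le\mu_N\,v_N(T_{N-1}\cdots T_0\varphi)\le\mu_N2^{-N}v_0(\varphi)\le\mu_0.$$

Hence $\|\partial_e\bar\varphi\|^2\le(e^\top Qe)\,\mathcal E(\bar\varphi)\le4/(R\tau)$. By contraction and (5), we also have $\|\bar\varphi\|\le1$ and $\mathbb E|\bar\varphi|\le d/L_\tau$.

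Now use Lemma 5.2 with $\ell=R^{-1/3}/\sqrt\tau$. Since $\min(|\bar\varphi|,\ell)^2\le\ell|\bar\varphi|$,

$$|\langle\bar\varphi,\tilde s_e\rangle|\le2\sqrt{\frac{\ell d}{L_\tau}}+\frac{2}{\ell\sqrt{R\tau}}=2\Big(\sqrt{d/\delta}+1\Big)R^{-1/6}\le Cd^{-7}.$$

This proves Claim 2.

Substitute both claims into (7). Using $2\sigma\sqrt{2N\kappa}\le\frac12\sigma^2+4N\kappa$, we obtain

$$e^\top M_\tau e=\sigma^2\le8N\kappa+Cd^{-7}+o(1).$$

This holds for all unit vectors in a subspace of codimension at most $i-1$. By the min-max principle, the same bound holds for $\lambda_i(M_\tau)$, which does not depend on the labeling. Let $\varepsilon\to0$, and then let $\kappa$ decrease to $3N\beta_\tau/i$. $\square$

### 5.5 Mean Squared Error Lower Bound

*Proof of Theorem 4.1.* Summing Lemma 5.6 over $i$ and using $N\le C\log(2d)$,

$$j_\tau\le C\beta_\tau\log^3(2d)+Cd^{-6}.$$

We apply this to the scales that are not quiet. There are at most $d^6D(W)$ of them, so the additive terms total at most $CD(W)$.

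Each $\beta_\tau$ is a sum of $\log_2(2R)$ consecutive dyadic differences $D(W_t)-D(W_{2t})$. These differences are nonnegative and sum to at most $D(W)$. Therefore $\sum_\tau\beta_\tau\le\log_2(2R)\,D(W)$. Together with Lemma 5.3,

$$\sum_\tau j_\tau\le C+C\,D(W)\log^4(2d).$$

Lemma 5.1 completes the proof. $\square$

We now return to $\mathbb R^d$. A message $Y$ computed from $\theta+Z$ has score $-\mathbb E_\theta[s(Z)\mid Y]$ with respect to $\theta$. Its Fisher information matrix $J_Y(\theta)$ therefore satisfies

$$\operatorname{tr}J_Y(\theta)=\mathbb E_\theta\big|\mathbb E_\theta[s(Z)\mid Y]\big|^2.$$

**Lemma 5.7.** *Suppose that $J=I$. There is a finite $u_0(f)$ such that, for every $u\ge u_0(f)$ and every randomized encoder with $b\ge1$ output bits,*

$$\mathbb E\operatorname{tr}J_Y(\Theta)\le Cb\log^4(2d),$$

*where $\Theta$ is uniform on $[-u,u)^d$.*

*Proof.* Identify the cube with the torus of side $2u$, and let $\bar X$ be the reduction of $\Theta+Z$ to it. Then $\bar X$ is uniform and independent of $Z$. Let $Y'$ be the output of the encoder on $\bar X$, using the same randomness as for $Y$.

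Given $Y'=y$, the variables $-\bar X$ and $Z$ remain independent, and their sum on the torus is $-\Theta$. The score of this sum is $\mathbb E[s(Z)\mid\Theta,Y'=y]$. Reducing $Z$ to the torus does not increase its Fisher information. Apply Theorem 4.1 for each $y$ and average:

$$\mathbb E\big|\mathbb E[s\mid\Theta,Y']\big|^2\le C\big(1+I(\bar X;Y')\big)\log^4(2d)\le Cb\log^4(2d).\tag{9}$$

Here $I(\bar X;Y')\le b\log2$ is the mutual information.

It remains to replace $Y'$ by $Y$. Choose $K=K(f)$ so that $s^K=s\,\mathbf 1\{|s|\le K\}$ satisfies $\mathbb E|s-s^K|^2\le1$. Let $g(\Theta,Y)=\mathbb E[s^K\mid\Theta,Y]$, choosing a version with $|g|\le K$ everywhere. The expression $2\langle g,s^K\rangle-|g|^2$ lies in $[-3K^2,K^2]$. Hence

$$\begin{aligned}\mathbb E|g(\Theta,Y)|^2&=\mathbb E\big[2\langle g(\Theta,Y),s^K\rangle-|g(\Theta,Y)|^2\big]\\&\le\mathbb E\big[2\langle g(\Theta,Y'),s^K\rangle-|g(\Theta,Y')|^2\big]+4K^2\Pr[Y\ne Y']\\&\le\mathbb E\big|\mathbb E[s^K\mid\Theta,Y']\big|^2+4K^2\Pr\big[\Theta+Z\notin[-u,u)^d\big].\end{aligned}$$

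The last probability does not depend on the encoder and tends to zero as $u\to\infty$. Choose $u_0(f)$ so that the last term is at most $1$. Replacing $s^K$ by $s$ changes the $L^2$ norm of either conditional expectation by at most $1$, so (9) gives the lemma. $\square$

*Proof of Theorem 4.2.* The change of variables $x\mapsto J^{1/2}x$ makes the Fisher information matrix $I$ and the loss Euclidean. The transformed parameter set contains a cube $[-u,u]^d$ with $u$ proportional to $U$.

Fix a density $w$ supported in $(-1,1)$ such that $\sqrt w$ is smooth and $w\le\frac12(1+1/d)$. Give $\theta$ the prior $\nu(\theta)=\prod_j w(\theta_j/u)/u$. This prior is at most $(1+1/d)^d<3$ times the uniform density on the cube. Its Fisher information has trace $d\,J(w)/u^2$. Choose $U_0(f)$ so that this trace is at most $1$ and $u\ge u_0(f)$.

Condition on the public randomness. The messages are then independent given $\theta$, so their Fisher information matrices add. The multivariate van Trees inequality [11] states that

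$$\mathbb E|\hat\theta-\theta|^2\ge\frac{d^2}{\operatorname{tr}J(\nu)+\sum_i\int\operatorname{tr}J_{Y_i}(\theta)\,\nu(\theta)\,d\theta}.$$

By Lemma 5.7, the denominator is at most $CB\log^4(2d)$. Average over the public randomness, and bound the worst-case risk below by the Bayes risk. $\square$

**Corollary 5.1.** *Let $f$ have finite Fisher information and let $U\ge U_0(f)$. A one-shot protocol with $\mathbb E\|\hat\theta-\theta\|_J^2\le Kd/m$ for all $\|\theta\|_\infty\le U$ has communication cost*

$$B\ge\frac{c\,md}{K\log^4(2d)}.$$

For Gaussian noise and a polynomial range, the protocol of Braverman et al. [6] attains error $O(d/m)$ with $O(md)$ bits when $m$ is large. Thus, as a bound valid for all noise densities, Corollary 5.1 is optimal up to the factor $\log^4(2d)$. We do not know whether this factor can be removed, and we do not claim that $O(md)$ bits suffice for every density.

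## 6 Max-Norm Distribution Analysis

We now show that the restriction to one-shot protocols is necessary. Consider the log-concave density

$$f(z)\propto\exp(-\|z\|_\infty).$$

Its score is $s(z)=-\operatorname{sign}(z_j)e_j$, where $j$ is the coordinate of largest absolute value and $e_j$ is the corresponding basis vector. By symmetry, $s(Z)$ is uniform on the $2d$ vectors $\pm e_j$. Hence $J=I/d$.

A machine that knew $\theta$ approximately could send its entire score in $\lceil\log_2 2d\rceil$ bits. The classical one-step correction of a pilot estimate turns this observation into a protocol. We allow the coordinator one broadcast, whose bits are counted once, as in the blackboard model.

**Theorem 6.1.** *Fix $d$ and $q>0$, let $f(z)\propto\exp(-\|z\|_\infty)$, and let $U=m^q$. As $m\to\infty$:*

1. *Every one-shot protocol with worst-case mean squared error at most $Kd/m$ in the Fisher norm uses at least $c\,md/(K\log^4 2d)$ bits.*
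2. *A two-round protocol with one broadcast attains worst-case mean squared error at most $(1+o(1))d/m$ in the Fisher norm, using $(1+o(1))\,m\lceil\log_2 2d\rceil$ bits.*

*Proof.* The first statement is Corollary 5.1. In the proof of the second, implied constants may depend on $d$ and $q$.

Let $r=\lceil m^{2/3}\rceil$. In the first round, $r$ machines clip each coordinate to $[-U-m,U+m]$, round it to a multiple of $1/m$, and send the result. The coordinator broadcasts the average $\theta_0$. This costs $O(r\log m)=o(m)$ bits. The noise is centered and has exponential tails, so $\mathbb E|\theta-\theta_0|^4=O(r^{-2})$ uniformly in $\theta$.

In the second round, each remaining machine sends $s(X_i-\theta_0)$. The coordinator outputs

$$\hat\theta=\theta_0-\frac{d}{m-r}\sum_{i>r}s(X_i-\theta_0).$$

To compute the bias, note that

$$\mathbb Es(Z+x)=\mathbb E\big[s(Z)\exp(\|Z\|_\infty-\|Z-x\|_\infty)\big].$$

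The exponent is always at most $|x|$ in absolute value. It equals $-\langle s(Z),x\rangle$ unless the two largest of the $2d$ numbers $\pm Z_j$ are within $2|x|$ of each other. That event has probability $O(|x|)$, because each nonzero linear form in $Z$ has a bounded density. Therefore

$$\mathbb Es(Z+x)=-x/d+O(|x|^2)$$

for $|x|\le1$. The same bound holds for $|x|>1$ because $|s|=1$.

Given $\theta_0$, the estimator thus has bias $O(|\theta-\theta_0|^2)$ and total variance at most $d^2/(m-r)$. Since $\|x\|_J^2=|x|^2/d$,

$$\mathbb E\|\hat\theta-\theta\|_J^2\le\frac{d}{m-r}+O(r^{-2})=(1+o(1))\frac dm.\qquad\square$$
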